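# Approximating the Nearest System with a Common Root in Time Almost Linear in the Bézout Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given complex forms of the same degree $d\ge2$ in $n+1$ variables, we look for the nearest system with a common root, in the Euclidean norm of the coefficients. For two binary forms this is the nearest gcd problem.

When the forms have no common root, we prove that $n$ random linear combinations of them have on average at least $(1-\alpha^{-2})^n$ roots that are optimal within the factor $\alpha$. This bound is sharp.

We deduce, for every $\eta>0$, a randomized algorithm that solves the problem for normalized $L$-bit input within the factor $\alpha$, up to an additive error $2^{-L}$. Its bit complexity is $D^{1+\eta}(1-\alpha^{-2})^{-n}$ times a polynomial in $L$ and the number of forms, where $D=d^n$. It involves no regularity hypothesis and no condition number. Under the randomized strong exponential time hypothesis, the exponent of $D$ cannot be brought below $1$.

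## 1 Introduction

### 1.1 A minimization problem

Let $n\ge1$ and $d\ge2$. Let $\mathcal H_d$ be the space of complex forms of degree $d$ in $z=(z_0,\dots,z_n)$, and put
$$N=\binom{n+d}{n},\qquad D=d^n .$$
Fix a basis $\mathbf e=(e_1,\dots,e_N)$ of $\mathcal H_d$. The norm $\|f\|$ of a system $f=(f_1,\dots,f_s)\in\mathcal H_d^s$ is the Euclidean norm of its coordinates in this basis. We study
$$\mu=\min\{\|f-p\| : p\in\mathcal H_d^s \text{ has a zero in } \mathbf P^n\}.\tag{1}$$
For $s=n+1$, this is the distance from $f$ to the hypersurface where the resultant vanishes.

By the Cauchy–Schwarz inequality, the nearest system vanishing at a given point $\zeta$ is
$$p(z)=f(z)-f(\zeta)\,\frac{\langle \mathbf e(z),\mathbf e(\zeta)\rangle}{\|\mathbf e(\zeta)\|^2}.\tag{2}$$
Therefore
$$\mu=\min_{z\in\mathbf P^n}F(z),\qquad F(z)=\frac{\|f(z)\|}{\|\mathbf e(z)\|}.\tag{3}$$

For $n=1$ and $s=2$, formula (3) is the reduction of the nearest gcd problem due to Karmarkar and Lakshman [12]. Chèze, Yakoubsohn, Galligo and Mourrain [5, 6] minimize $F$ by bisection, in order to avoid computing all its critical points. Their analysis assumes that the minimizers are regular, and their bound depends on the conditioning.

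In $n$ variables, the critical equations of $F$ have $2n$ real unknowns and a Bézout bound of at least $D^2$. We show that a number of candidates of the order of $D$ is enough to approximate the global minimum, for every input.

### 1.2 Our approach

We take as candidates the roots of $n$ random linear combinations of the $f_i$. For $\alpha>1$, write
$$\pi_\alpha=(1-\alpha^{-2})^n .$$

**Theorem 1.1** *Let $\mathbf e$ be any basis and assume $\mu>0$. Let $A$ be an $n\times s$ matrix of independent standard complex Gaussian variables. Almost surely $Af$ has exactly $D$ zeros in $\mathbf P^n$, and for every $\alpha>1$,*
$$\mathbb E\ \#\{z\in\mathbf P^n: Af(z)=0,\ F(z)\le\alpha\mu\}\ \ge\ \pi_\alpha .$$
*For all $n$, $d$ and $\alpha$, the constant $\pi_\alpha$ is the best possible, already for $s=n+1$.*

These roots may be very ill conditioned. We compute one of them at random by a continuation method of high order, whose expected cost depends only on the logarithm of the conditioning. Bit operations are counted on a random access machine.

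**Theorem 1.2** *Let $\mathbf e$ be the monomial basis and $L\ge1$. Let $f\in\mathcal H_d^s$ have coefficients in $2^{-L}\mathbf Z[i]$, with $\|f\|\le1$. Let $\alpha$ be a rational number of $O(L)$ bits with $1+2^{-L}\le\alpha\le2^L$. Consider the task of finding $z$ such that*
$$F(z)\le\alpha\mu+2^{-L}.\tag{4}$$

1. *For every $\eta>0$, a randomized algorithm achieves (4) with probability at least $3/4$ in*
$$O\big(D^{1+\eta}\,\pi_\alpha^{-1}\,(sL)^{c}\big)$$
*bit operations. The exponent $c$ and the implied constant depend only on $\eta$.*
2. *A randomized algorithm achieves (4) with probability at least $3/4$, in polynomial space and $D\,\pi_\alpha^{-1}N\,(ndsL)^{O(1)}$ bit operations.*
3. *For each fixed $n$, a deterministic algorithm finds $z$ with $F(z)\le\mu+2^{-L}$ in $O\big(D\,(s(L+\log d))^{c}\big)$ bit operations. Here the constants depend on $n$.*

The randomized strong exponential time hypothesis (see [11]) states that for no $\epsilon>0$ can $k$-SAT in $v$ variables be solved, for every $k$, in randomized time $O(2^{(1-\epsilon)v})$.

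**Theorem 1.3** *Under this hypothesis, there is no $\eta>0$ and no $\alpha>1$ for which (4) can be achieved with probability $3/4$, for all $n$ and $d$, in time $D^{1-\eta}(NL)^{O(1)}$. This holds even for $s=n+1$.*

**Remark:**

1. If $\alpha^{-2}\le1-2^{-\eta}$, then $\pi_\alpha^{-1}\le D^\eta$. So a constant factor, depending only on $\eta$, costs $O(D^{1+2\eta}(sL)^c)$ for all $n$ and $d$. The factor $1+\epsilon\le2$ has the same cost once $d\ge(2/\epsilon)^{1/\eta}$.
2. For quadrics, up to polynomial factors, item 2 gives the factor $\sqrt{n+1}$ in time $2^n$ and the factor $2$ in time $(8/3)^n$.
3. The returned point always certifies $\mu\le F(z)$, through (2). In items 1 and 2 the lower bound on $\mu$ is only probabilistic; $k$ repetitions reduce the failure probability to $4^{-k}$. In item 3 both bounds are certified.
4. The polynomial factors have not been optimized, and no implementation is reported.

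### 1.3 Other approaches in the literature

#### 1.3.1 Algebraic approach

Decision procedures over the reals [17] solve (3) with a cost $D^{O(1)}$, times a polynomial in $s$ and $L$. The method of Safey El Din and Schost [19] is, under genericity assumptions, essentially quadratic in the Bézout bound of the critical equations. Here this gives at least $D^4$. These methods are exact, whereas ours is approximate. We know of no earlier bound almost linear in $D$, for general $n$, even for a constant factor.

#### 1.3.2 Optimization and subdivision approach

Newton's method for overdetermined systems [9] and the iterations of Ruatta, Sciabica and Szanto for the nearest consistent system [18] are local methods. Sums of squares give lower bounds [16]. A uniform grid needs a number of points that grows like $\mu^{-2n}$.

Item 3 of Theorem 1.2 combines Moroz's piecewise approximation of polynomials [15] with [17]. Its constants deteriorate with $n$, and its role is to cover the small values of $n$ in item 1.

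#### 1.3.3 Randomization and homotopy approach

Replacing an overdetermined system by random combinations of its equations is standard in numerical algebraic geometry [20, 10], because it preserves exact roots. Theorem 1.1 says what it preserves when there is no exact root.

The analyses of homotopy methods in [2, 4] concern a random input, or an input perturbed by noise. In the second case the bound is polynomial in the inverse of the noise level, while we need a polynomial in its logarithm. Step sizes governed by the nearest singularity of a path appear in [21]. Averaging the cost over the sheets of a covering appears, for one variable, in [14].

#### 1.3.4 Area bounds

Theorem 1.1 rests on a lower bound for the volume of a minimal variety through a prescribed point of a ball. This bound goes back to Alexander and Osserman [1] and was proved in all dimensions by Brendle and Hung [3]. We prove the version that we need, following the moving-centre argument of Zhu [22].

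## 2 The proposed sampling method

### 2.1 Principles

We normalize $dd^c=\frac{i}{2\pi}\partial\bar\partial$, so that $(dd^c\|x\|^2)^n$ has mass $1$ on the unit ball of $\mathbf C^n$. We use two classical facts [7].

- *Lelong's inequality.* Let $X$ be a complex manifold of dimension $n$, let $w:X\to\mathbf C^s$ be a proper holomorphic map with finite fibres, and put $\beta=dd^c\|w\|^2$. For $a\in w(X)$ and $r>0$, we have $\int_{\|w-a\|<r}\beta^n\ge r^{2n}$.
- *Crofton's formula.* If $f$ has no zero in $\mathbf P^n$ and $A$ is Gaussian, the expected number of zeros of $Af$ in an open set $U$ is $\int_U(dd^c\log\|f\|^2)^n$.

**Lemma 2.1** *Let $X$, $w$, $\beta$ be as above, and let $a\in w(X)$ with $\|a\|<1$. Then*
$$\int_{\|w\|<1}\beta^n\ge(1-\|a\|^2)^n .$$

*Proof.* Put $q=1-2\,\mathrm{Re}\langle w,a\rangle+\|a\|^2$. For $0<t\le1$, put
$$u_t=\frac{\|w-a\|^2}{t}-q,\qquad v_t=\frac{\|w-a\|^2}{t}+q,\qquad b=\frac{w-a}{t}.$$
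Then $u_1=\|w\|^2-1$, $\ \partial_tu_t=-\|b\|^2$ and $dd^cv_t=\beta/t$.

As functions on $\mathbf C^s$, $u_t$ and $v_t$ have real gradients $2(b+a)$ and $2(b-a)$. At a point where $w$ is an immersion, let $\Pi$ be the orthogonal projection onto the image of its derivative. Then
$$n\,du_t\wedge d^cv_t\wedge\beta^{n-1}=\mathrm{Re}\langle\Pi(b+a),\Pi(b-a)\rangle\,\beta^n=(\|\Pi b\|^2-\|\Pi a\|^2)\,\beta^n .$$
At the other points these forms vanish.

Fix a small $\epsilon>0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\epsilon]$ and to $0$ on $[0,\infty)$. Set
$$V(t)=t^{-n}\int_X\chi(u_t)\,\beta^n .$$
The integrand has compact support because $w$ is proper. By Stokes' theorem,
$$\frac nt\int\chi(u_t)\beta^n=n\int\chi(u_t)\,dd^cv_t\wedge\beta^{n-1}=-\int\chi'(u_t)(\|\Pi b\|^2-\|\Pi a\|^2)\,\beta^n .$$
Hence
$$t^nV'(t)=-\int\chi'(u_t)\big(\|b\|^2-\|\Pi b\|^2+\|\Pi a\|^2\big)\beta^n\ \ge0 .$$

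At $w=a$ we have $q=1-\|a\|^2$. So for small $t$, we have $u_t\le-\epsilon$ wherever $\|w-a\|^2<t(1-\|a\|^2-2\epsilon)$. Lelong's inequality gives
$$\int_{\|w\|<1}\beta^n\ \ge\ V(1)\ \ge\ V(t)\ \ge\ (1-\|a\|^2-2\epsilon)^n .$$
Let $\epsilon$ tend to $0$. □

*Proof of Theorem 1.1.* Since $f$ has no zero, the map $(A,z)\mapsto Af(z)$ is a submersion in every affine chart. By Sard's theorem, almost surely all zeros of $Af$ are simple. By Bézout's theorem there are $D$ of them.

Let $\zeta$ minimize $F$, and consider the form
$$\ell(z)=\frac{\langle\mathbf e(z),\mathbf e(\zeta)\rangle}{\|\mathbf e(\zeta)\|}.\tag{5}$$
It satisfies $|\ell|\le\|\mathbf e\|$, with equality at $\zeta$. For $R>\mu$, define
$$w=\frac{f}{R\,\ell}:\ X=\mathbf P^n\setminus\{\ell=0\}\longrightarrow\mathbf C^s .$$
As $f$ has no zero, $w$ is proper and never vanishes. Its fibres are compact analytic subsets of an affine variety, so they are finite. Moreover $\|w(\zeta)\|=\mu/R$, and $F<R$ on $U=\{\|w\|<1\}$.

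For almost every $R$, the boundary of $U$ is smooth. On it, the forms $d^c\log\|w\|^2$ and $d^c\|w\|^2$ have the same restriction, and therefore so do their differentials. Stokes' theorem and Lemma 2.1 give
$$\int_U(dd^c\log\|f\|^2)^n=\int_U(dd^c\log\|w\|^2)^n=\int_U\beta^n\ \ge\ (1-\mu^2/R^2)^n .$$
Apply Crofton's formula and let $R$ increase to $\alpha\mu$. Sharpness is proved in Section 4.1. □

### 2.2 Choice of an initial system

Until the end of Section 3, we work under the hypotheses of Theorem 1.2. Put $\delta=2^{-2L-2}$ and $S=s+2n+1$. Let $g\in\mathcal H_d^S$ consist of $f_1,\dots,f_s$ and the forms
$$\delta z_0^d,\qquad \delta z_0^{d-1}z_i,\qquad \delta z_i^d\qquad(1\le i\le n).$$
Then $g$ has no zero and $\|g\|\le2n$. The added monomials are distinct, so
$$F\le\|g\|/\|\mathbf e\|\le F+\delta .\tag{6}$$

We give $\mathbf C^{n\times S}$ the Frobenius norm. Let $A^0$ be the matrix, with entries $0$ and $\pm1$, that combines the added forms into
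$$A^0g=\delta\,(z_i^d-z_0^d)_{1\le i\le n}.$$
The zeros of this system are the points $(1,x)$ where all $x_i$ are $d$-th roots of unity.

For $A\in\mathbf C^{n\times S}$, put $J_A=\det(\partial(Ag)_i/\partial z_j)_{1\le i,j\le n}$. Let $\Sigma$ be the set of $A$ such that $Ag$ and $J_A$ have a common zero. By Euler's identity, $A\notin\Sigma$ exactly when all zeros of $Ag$ are simple and satisfy $z_0\ne0$.

The set $\Sigma$ is defined by the resultant of $(Ag,J_A)$. By the degree formula for resultants [8], this is a polynomial in $A$ of degree at most
$$n^2(d-1)d^{n-1}+nD\ \le\ K:=n(n+1)D .$$

**Lemma 2.2**

1. *We have $\mathrm{dist}(A^0,\Sigma)\ge\rho_0:=\delta/(8n^2\sqrt N)$.*
2. *Let $0<\rho\le1$, $\|A\|\le1/\rho$ and $\mathrm{dist}(A,\Sigma)\ge\rho$. Every zero $x$ of $H(x)=Ag(1,x)$ satisfies*
$$\|x\|_\infty\le\frac{2n\sqrt N}{\delta\rho^2},\qquad\|H'(x)^{-1}\|\le\frac{\|(1,x)\|}{\delta\rho}.$$

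*Proof.* 1. Let $\|E\|<\rho_0$. The coefficients of each form of $Eg$ have $\ell^1$ norm at most $\delta/(4n)$. Let $z$ be a zero of $(A^0+E)g$ with $\|z\|_\infty=1$. Then $|z_i^d-z_0^d|\le1/4$ for all $i$, so $|z_i|^d\ge1/2$ for all $i$. The Jacobian matrix is $\mathrm{diag}(\delta dz_i^{d-1})$ plus a matrix of norm at most $\delta d/4$. It is therefore invertible.

2. Suppose that $|x_k|=\|x\|_\infty\ge1$, and let $H^{\rm top}$ be the part of degree $d$ of $H$. Since $H(x)=0$,
$$\|H^{\rm top}(x)\|\le 2n\sqrt N\,|x_k|^{d-1}/\rho .$$
Subtracting $H^{\rm top}(x)\,z_k^d/x_k^d$ from $Ag$ creates the zero $(0,x)$. This moves $A$ into $\Sigma$, by at most $2n\sqrt N/(\delta\rho|x_k|)$. The first bound follows.

Now let $v$ be a unit vector and $u=H'(x)v$. Subtracting the affine map $y\mapsto u\,\langle y-x,v\rangle$ from $H$ makes $x$ a singular zero. This moves $A$ by at most $\|u\|\,\|(1,x)\|/\delta$. The second bound follows. □

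### 2.3 Sketch of algorithm

For a Gaussian matrix $A\in\mathbf C^{n\times S}$ and $t\in\mathbf C$, put
$$A_t=(1-t)A^0+tA,\qquad H(t,x)=A_t\,g(1,x).$$
One trial follows a random zero of $H(0,\cdot)$ up to $t=1$. At each step, it computes $m$ very close points of the path and extrapolates from them as far as a test allows. The parameters $h_0,\kappa,m,r,\epsilon_0$ and the test are specified in Sections 3.1 and 3.2.

**Algorithm 2.1: One trial**

**Input:** $f$ and $L$.

⋄ Draw $A$. Draw a uniform vector of $d$-th roots of unity, and let $y$ approximate it within $\kappa$. Put $t:=0$.

⋄ While $t<1$ do

- For $0\le j<m$, apply Newton's method to $H(t+jr,\cdot)$ from $y$, to get a point $y_j$ of accuracy $\epsilon_0$.
- Let $Y$ be the vector polynomial of degree less than $m$ with $Y(t+jr)=y_j$.
- Find the largest $h\in\{1,\frac12,\frac14,\dots,h_0\}$ such that $t+h\le1$ and $\mathrm{Test}(Y,t,h)$ is true.
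- Put $t:=t+h$, and let $y$ be $Y(t)$ rounded within $\kappa/2$.

⋄ Refine $y$ by Newton's method on $H(1,\cdot)$.

**Output:** the point $(1,y)$.

The trial is abandoned if no $h$ is found. It is also abandoned if the size of a number, or the number of iterations, exceeds the bounds proved below for good matrices. The full algorithm runs $\lceil6D/\pi_\alpha\rceil$ independent trials and keeps the point with the smallest computed value of $F$.

## 3 Complexity analysis

Put $\Lambda=n+d+s+L$. A positive parameter is called *tame* if the absolute value of its logarithm is bounded by a fixed polynomial in $\Lambda$. The numbers $N,D,K,\delta,\rho_0$ are tame. Each tame parameter chosen below is a power of two, computed from $n,d,s,L$ alone.

Since $1-\alpha^{-2}\ge2^{-L-1}$, we can fix a tame $\gamma\le\pi_\alpha/(2D)$.

### 3.1 Distance to the singular systems

**Lemma 3.1** *Let $\Delta\neq0$ be a polynomial of degree at most $K$ on $\mathbf C^M$. Let $X$ have independent complex Gaussian coordinates, with arbitrary means and variance $\sigma^2$. The probability that $X$ lies within $\rho$ of a zero of $\Delta$ is at most $C_0\rho^2/\sigma^2$, where $C_0=4M^3(K+1)^{M+3}$.*

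*Proof.* Suppose that $|\partial_iP(X)|\le|P(X)|/(2M\rho)$ for every $i$ and every iterated partial derivative $P$ of $\Delta$, including $\Delta$ itself. Then $|\partial^a\Delta(X)|\le|\Delta(X)|(2M\rho)^{-|a|}$ for all $a$. Thus $\Delta(X)\ne0$, and Taylor's formula gives
$$|\Delta(X+W)-\Delta(X)|\le(\exp(1/2)-1)\,|\Delta(X)|<|\Delta(X)|\qquad(\|W\|\le\rho).$$
So there is no zero within $\rho$ of $X$.

There are at most $M(K+1)^M$ pairs $(P,i)$ with $P\neq0$. Fix one, and condition on the coordinates other than $X_i$. Almost surely $P$ becomes a nonzero polynomial in $X_i$. The inequality for $(P,i)$ can fail only if $X_i$ is within $2MK\rho$ of one of its at most $K$ roots. This has probability at most $K(2MK\rho)^2/\sigma^2$. □

For $M=nS$, the constant $C_0$ is tame.

Given a power of two $h_0\le1/8$, let $\Gamma$ be the union of $[0,1]$ and the circles
$$|t-t_0|=4h,\qquad t_0\in[0,1]\cap h_0\mathbf Z,\quad h\in\{1,\tfrac12,\dots,h_0\}.$$

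**Lemma 3.2** *There are tame $h_0\le1/8$ and $\rho\le1/2$ such that the following hold with probability at least $1-\gamma$.*

- (a) *$A_t\notin\Sigma$ for all complex $t$ within $5h_0$ of $[0,1]$.*
- (b) *$\mathrm{dist}(A_t,\Sigma)\ge2\rho$ and $\|A_t\|\le1/(2\rho)$ for all $t\in\Gamma$.*
- (c) *Zero is a regular value of $(t,z)\mapsto A_tg(z)$ in every affine chart of $\mathbf C\times\mathbf P^n$.*

We then say that $A$ is *good*.

*Proof.* For $t\ne0$, the derivative of $A_tg(z)$ with respect to $A$ is onto. For $t=0$, the zeros are simple. So (c) holds almost surely, by Sard's theorem.

Choose a tame $R\ge1$ such that $\|A-A^0\|\le R$, except with probability $\gamma/3$. On this event, $t\mapsto A_t$ is $R$-Lipschitz. By Lemma 2.2, $\mathrm{dist}(A_t,\Sigma)\ge\rho_0/2$ for $|t|\le t_*:=\rho_0/(2R)$.

Consider a union of $k$ segments or circles, each of length at most $30$, and let $\rho'\le\rho_0/8$. Choose in this union a $(\rho'/R)$-dense set of at most $31kR/\rho'$ points. Suppose that $\|A-A^0\|\le R$, and that $\mathrm{dist}(A_t,\Sigma)\le\rho'$ somewhere on the union. Then $\mathrm{dist}(A_t,\Sigma)\le2\rho'$ at one of the chosen points, and that point has $|t|>t_*$. Since $A_t$ is Gaussian with variance $|t|^2$, Lemma 3.1 bounds the probability of this situation by
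$$124\,kRC_0\,\rho'/t_*^2 .$$
If $k$ is tame, a tame $\rho'$ makes this at most $\gamma/3$.

Apply this first to $[0,1]$. Taking $h_0\le\rho'/(5R)$ gives (a). Then apply it to $\Gamma$, which has a tame number of pieces. Since $\|A_t\|\le\|A^0\|+5R$ on $\Gamma$, a small enough tame $\rho$ gives (b). □

### 3.2 Inclusion test

Let $A$ be good. By (a), the zeros of $H(t,\cdot)$ for $t\in[0,1]$ form $D$ disjoint analytic paths $x^1(t),\dots,x^D(t)$.

For $\|u\|\le\delta\rho$, the system $H(t,\cdot)-u$ is given by a matrix within $\rho$ of $A_t$. So (b) and Lemma 2.2 provide a tame $B_0$ such that
$$t\in\Gamma,\quad\|H(t,x)\|\le\delta\rho\quad\Longrightarrow\quad\|x\|\le B_0,\quad\|\partial_xH(t,x)^{-1}\|\le B_0 .\tag{7}$$
Choose a tame $B\ge\max(B_0,1/(\delta\rho))$ that bounds the first and second derivatives of $H$ for $t\in[0,1]$ and $\|x\|\le B_0+1$. Put
$$\kappa=\frac1{16B^2},\qquad\xi=\frac{\kappa}{2B}.$$
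For $t\in[0,1]$ we have three properties.

- (P1) If $y$ is within $4\kappa$ of a zero $x$ of $H(t,\cdot)$, a Newton step divides $\|y-x\|$ by at least $4$. Indeed $\|\partial_xH(t,y)^{-1}\|\le2B$, so the new distance is at most $B^2\|y-x\|^2$. In particular, distinct zeros are more than $4\kappa$ apart.
- (P2) If $\|H(t,y)\|\le\xi$, then $y$ is within $\kappa/2$ of a zero. To see this, follow the solution of $H(t,x)=\theta H(t,y)$ from $\theta=1$ to $\theta=0$. By (7), it exists throughout and has speed at most $B\xi$.
- (P3) Each path has speed at most $B^2$.

Let $m$ be the least integer with $2B^23^{-m}\le\xi/16$. Choose tame $r$ and $\epsilon_0$ with
$$mr\le\min(h_0,\kappa/B^2),\qquad\epsilon_0\le r^m3^{-m}/(2m).$$

To perform $\mathrm{Test}(Y,t,h)$, divide $[t,t+h]$ into $2(md)^2$ equal parts. At all their endpoints $\tau$, compute $\|H(\tau,Y(\tau))\|$ with error at most $\xi/8$. The test is true if all the computed values are at most $\xi/4$.

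**Proposition 3.3** *Let $A$ be good and let $x(\cdot)$ be one of the paths. Suppose that an iteration begins with $t\in[0,1)\cap h_0\mathbf Z$ and $\|y-x(t)\|\le\kappa$. Let $h\in\{1,\frac12,\dots,h_0\}$ with $t+h\le1$.*

1. *If the test is true, then $\|Y(t+h)-x(t+h)\|\le\kappa/2$.*
2. *If the radius of convergence of $x(\cdot)$ at $t$ exceeds $4h$, then the test is true.*

*Proof.* By (P3), $\|y-x(t+jr)\|\le2\kappa$. By (P1), $\Lambda^{O(1)}$ rounded Newton steps give $\|y_j-x(t+jr)\|\le\epsilon_0$.

1. The polynomial $\tau\mapsto H(\tau,Y(\tau))$ has degree at most $md$. By Markov's inequality for derivatives of polynomials, its maximal norm on $[t,t+h]$ is at most twice its maximal norm on the grid. So it is at most $\xi$. By (P2) and (P1), the distance $\|Y(\tau)-x(\tau)\|$ is everywhere either at most $\kappa/2$ or more than $3\kappa$. At $\tau=t$ it is at most $\epsilon_0\le\kappa$. By continuity, the first alternative holds throughout.

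2. The circle $|\tau-t|=4h$ lies in $\Gamma$. By (7), the continuation of $x(\cdot)$ is bounded by $B$ on it. The nodes lie in $[t,t+h]$, at distance at least $3h$ from the circle. By Hermite's integral formula, the interpolant of the exact values is within $\frac43B\,3^{-m}$ of $x(\cdot)$ on $[t,t+h]$.

The Lagrange basis polynomials are bounded by $r^{-m}$ on $[0,1]$. So the errors in the $y_j$ add at most $3^{-m}/2$. Hence $\|Y-x\|\le2B\,3^{-m}$ and $\|H(\tau,Y(\tau))\|\le\xi/16$ on $[t,t+h]$. The test is true. □

By (a), the step $h_0$ is always accepted. So the trial stays on its initial path and reaches $t=1$.

All the magnitudes and accuracies involved have tame bounds. One iteration therefore takes $\Lambda^{O(1)}$ bit operations, together with $\Lambda^{O(1)}$ evaluations of $g(1,\cdot)$ and its first derivatives at dyadic points of $\Lambda^{O(1)}$ bits.

### 3.3 Number of steps

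**Proposition 3.4** *If $A$ is good, the total number of iterations over the $D$ possible starting points is at most*
$$I:=D\big(10+\log_2(1/h_0)\big)+36K\big(1+\ln(1/h_0)\big)=D\,\Lambda^{O(1)}.$$

*Proof.* Let $R_j(t)$ be the minimum of $1$ and the radius of convergence of $x^j$ at $t$. This function is $1$-Lipschitz on $[0,1]$.

Consider a step $h$ taken at $t$. If $t+2h>1$, the step more than halves the remaining distance. This happens at most $1+\log_2(1/h_0)$ times. Otherwise the step $2h$ was refused, so $R_j(t)\le8h$ and $\int_t^{t+h}d\tau/R_j(\tau)\ge1/9$. Thus the number of iterations on the path $x^j$ is at most
$$1+\log_2(1/h_0)+9\int_0^1\frac{dt}{R_j(t)} .\tag{8}$$

*Counting the singularities.* By (c), the equations $A_tg(z)=0$ define a smooth curve in $\mathbf C\times\mathbf P^n$. Let $\mathcal C$ be the union of its components on which $t$ is not constant. The map $t:\mathcal C\to\mathbf C$ is proper and finite. Each component meets the fibre $t=0$, where $J=J_{A_t}(z)$ does not vanish. So $J$ has a finite set $Z$ of zeros on $\mathcal C$.

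The order $\mathrm{ord}_PJ$ is the multiplicity of $P$ as an isolated solution of $A_tg=J=0$. These are $n$ equations of bidegree $(1,d)$ and one of bidegree $(n,n(d-1))$. The bihomogeneous Bézout bound [20] gives
$$\sum_{P\in Z}\mathrm{ord}_PJ\le nD+n^2(d-1)d^{n-1}\le K .$$

Let $\nu_P$ be the ramification index of $t$ at $P\in Z$, and work in a chart $z_k=1$ containing $P$. By (c), the signed maximal minors of the Jacobian matrix in this chart form a nonvanishing tangent field on $\mathcal C$. Up to sign, its $t$-component is the minor $M_k$ in the variables $z_j$, $j\ne k$. Hence $\mathrm{ord}_PM_k=\nu_P-1$. Euler's identity and Cramer's rule give $J=\pm z_0M_k$ on $\mathcal C$. So $\mathrm{ord}_PJ\ge\max(1,\nu_P-1)\ge\nu_P/2$, and
$$\sum_{P\in Z}\nu_P\le2K .\tag{9}$$

*Assigning paths to singularities.* Fix $t\in[0,1]$ and suppose $R_j(t)<1$. Then $x^j$ has a singular point $b$ on its circle of convergence. Its graph over the segment $[t,b)$ lies in $\mathcal C$ and tends to a point $P$ with $t(P)=b$. We have $P\in Z$, since otherwise the implicit function theorem would continue $x^j$ across $b$.

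Only $\nu_P$ germs of lifts of this segment tend to $P$, and distinct paths give distinct germs. Therefore
$$\sum_{j=1}^D\frac1{R_j(t)}\le D+\sum_{P\in Z}\frac{\nu_P}{|t-t(P)|}.$$
By (a), each $t(P)$ is at distance at least $h_0$ from $[0,1]$. So $\int_0^1dt/|t-t(P)|\le2(1+\ln(1/h_0))$. Integrating and using (8) and (9) gives the bound $I$. □

### 3.4 Cost of an evaluation

The following lemma is the multimodular method of Kedlaya and Umans [13], applied with a bound on the total degree.

**Lemma 3.5** *There is an absolute constant $c_1$ such that the following holds for every $\eta>0$. Let $P\in\mathbf Z[i][x_1,\dots,x_n]$ have total degree at most $d$ and coefficients of $b$ bits. After a precomputation of cost $O_\eta(D^{1+\eta}(ndb)^{c_1})$, one can evaluate $P$ at any point of $\mathbf Z[i]^n$ with $b$-bit coordinates at cost $O_\eta(D^\eta(ndb)^{c_1})$.*

*Proof.* Direct evaluation costs $N(ndb)^{O(1)}$. Let $d_0$ be large in terms of $\eta$. Direct evaluation is enough in three cases:

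- if $b\ge D$, because $N\le D^2\le b^2$;
- if $d<d_0$, because $N\le(n+1)^{d_0}=O_\eta(D^\eta)$;
- if $d_0\le d\le n$, because $N\le4^n\le D^\eta$.

Assume now that $d\ge\max(n,d_0)$ and $b<D$. Then $N\le4^d$. Replace $i$ by a large enough power of two $T$, with $O(db)$ bits. The desired value can be read from the new value modulo $T^2+1$, so we are reduced to an evaluation over $\mathbf Z$.

If the coefficients and coordinates are bounded by $Q$, the value is bounded by $4^dQ^{d+1}$. By Chebyshev's estimate, it is determined by its residues modulo the primes up to some $Q'=O(d\log Q)$. For each such prime, reduce the data and lift them to integers less than $Q'$. This gives new evaluation problems, whose polynomials do not depend on the point.

Three rounds of this reduction give the successive bounds $O(d^2b)$, $O(d^3)$ and $O(d\log d)$. There are $(db)^{O(1)}$ chains of three primes. For each chain, with last prime $q$, tabulate the reduced polynomial on $\mathbf F_q^n$, one variable at a time. This costs $(Cd\log d)^n(nd)^{O(1)}$ for an absolute constant $C$, and $(Cd\log d)^n\le D^{1+\eta}$. An evaluation then takes one table access per chain, followed by Chinese remaindering. □

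### 3.5 A fixed number of variables

*Proof of item 3 of Theorem 1.2.* Constants may depend on $n$ here. It suffices to treat each of the $n+1$ regions where one coordinate equals $1$ and the others, $x_1,\dots,x_n$, lie in the closed unit disc. On such a region $\|\mathbf e\|\ge1$.

As in [15], we cover the unit disc by rings of small discs. Let $j_0=\lceil\log_2d\rceil$. For $0\le j\le j_0$, take the discs of radius $r=2^{-j-2}$ and centre $\omega c$. Here $\omega$ runs over the $2^{j+5}$-th roots of unity. The number $c$ runs over the multiples of $r$ in $[1-2^{-j},1-2^{-j-1}]$, or in $[1-2^{-j},1]$ when $j=j_0$. These $O(d)$ discs cover the unit disc, form $O(\log d)$ rings, and satisfy $c+2r\le1+1/d$.

On each of the $O(D)$ product polydiscs, write $x_i=\omega_i(c_i+r_iu_i)$. For $\|u\|_\infty\le2$ we have $\|f(z)\|\le\|\mathbf e(z)\|\le3\sqrt N$. Truncate both vector functions to degree less than $m'$ in each $u_i$. By Cauchy's estimates, the error on $\|u\|_\infty\le1$ is $O(\sqrt N2^{-m'})$. We take for $m'$ a large multiple of $L+\log d$.

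The coefficient of $u^b$ in $\sum_a\varphi_ax^a$ is
$$\sum_a\Big(\varphi_a\prod_i\binom{a_i}{b_i}c_i^{a_i-b_i}r_i^{b_i}\Big)\omega^a .$$
The factors of the product are at most $3$ and are computed by Pascal's recurrence. For a given $b$ and a given product of rings, one fast Fourier transform of size $O(D)$ gives these sums for all $\omega$. The squared norm of the truncation of $\mathbf e$ does not depend on $\omega$, so it is computed once for each product of rings. At precision $O(m')$, the total cost is $sD\,m'^{O(1)}$.

On each polydisc, $F^2$ is now approximated within $2^{-2L-3}$ by a quotient of two real polynomials in $2n$ variables. They have degree $O(m')$ and coefficients of $O(m')$ bits, and the denominator is at least $1/2$.

In fixed dimension, the existential theory of the reals is decidable in polynomial bit complexity [17]. Bisect first on the value of the quotient and then on the coordinates. In $m'^{O(1)}$ operations, this gives a point of the polydisc where the quotient is minimal within $2^{-2L-2}$. The best of all these points, suitably rounded, satisfies $F^2\le\mu^2+2^{-2L}$. □

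### 3.6 Proof of Theorem 1.2

It remains to prove items 1 and 2.

*Success of one trial.* Apply Theorem 1.1 to $g$ and use (6). With probability at least $\pi_\alpha/D$, a uniformly chosen zero of $Ag$ satisfies
$$F\le\alpha(\mu+\delta)\le\alpha\mu+2^{-L-2}.$$
For good $A$, the paths define a bijection from the starting points to the zeros of $Ag$. So the trial ends at a uniformly chosen zero.

The function $F(1,\cdot)$ has a tame Lipschitz bound on $\|x\|\le B_0+1$. The final refinement can therefore make the error on $F$ at most $2^{-L-2}$. Hence a trial returns a point with $F\le\alpha\mu+2^{-L-1}$ with probability at least
$$\pi_\alpha/D-\gamma\ge\pi_\alpha/(2D).$$

*Success of the algorithm.* All $\lceil6D/\pi_\alpha\rceil$ trials fail with probability at most $\exp(-3)<1/20$. Computing $F$ within $2^{-L-2}$ at each returned point and keeping the best gives (4). The denominator $\|\mathbf e\|^2$ is a complete symmetric polynomial in the $|z_i|^2$, so it takes only $O(nd)$ arithmetic operations.

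*Number of iterations.* Every trial is stopped after $I$ iterations. By Proposition 3.4, this does not affect good matrices, and the expected number of iterations of a trial is at most $I/D+\gamma I\le2I/D$. We stop the whole algorithm when it has used ten times the resulting bound on its expected number of iterations. This costs at most $1/10$ in probability, and leaves $D\pi_\alpha^{-1}\Lambda^{O(1)}$ iterations in the worst case.

*Random bits.* A trial reads only $\Lambda^{O(1)}$ digits of $A$. These digits and the starting point can be generated from fair bits in time $\Lambda^{O(1)}$, with any prescribed tame error in total variation. The number of trials is tame, so the total error can be made less than $1/100$. The overall success probability exceeds $3/4$.

*Cost.* Direct evaluation gives item 2, since only the current trial, the best point and two counters are stored.

For item 1, clear denominators and apply Lemma 3.5, with $\eta/2$, to the components of $g(1,\cdot)$ and their first derivatives. The cost becomes
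$$O_\eta\big(D^{1+\eta/2}\,\pi_\alpha^{-1}\,(ndsL)^{c_2}\big),$$
where $c_2$ is an absolute constant. We always have $n^{c_2}=O_\eta(D^{\eta/4})$. If $n\ge4c_2/\eta$, we also have $d^{c_2}\le D^{\eta/4}$, and item 1 follows. For the finitely many smaller values of $n$, use item 3. □

## 4 Examples

### 4.1 A system close to having one simple root

This example shows that the constant in Theorem 1.1 is sharp. Take $n$ forms with $D$ simple zeros, and one more form that vanishes at exactly one of them, $\zeta$. Call this system $f^0$, and define $\ell$ by (5).

In local coordinates $x$ centred at $\zeta$, we have $f^0/\ell=Mx+O(\|x\|^2)$, where $M$ is an $(n+1)\times n$ matrix of rank $n$. Let $v$ be a unit vector orthogonal to the range of $M$, and put $f=f^0+\epsilon v\ell$.

Then $F(\zeta)=\epsilon$. As $\epsilon\to0$, the points with $F\le\alpha\epsilon$ satisfy $x=O(\epsilon)$. For $x=O(\epsilon)$,
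$$F=(\|Mx\|^2+\epsilon^2)^{1/2}+O(\epsilon^2).$$
So $\mu=\epsilon+O(\epsilon^2)$.

For almost every $A$, the matrix $AM$ is invertible. Then $Af$ has exactly one zero near $\zeta$. If $k$ is a unit vector in the kernel of $A$, this zero satisfies
$$Mx+\epsilon v=\epsilon k/\langle k,v\rangle+O(\epsilon^2).$$
At this zero, $F/\mu$ tends to $1/|\langle k,v\rangle|$. The line spanned by $k$ is uniform in $\mathbf P^n$. By dominated convergence, the expectation in Theorem 1.1 tends to
$$\Pr\big(|\langle k,v\rangle|\ge1/\alpha\big)=(1-\alpha^{-2})^n .\qquad\square$$

### 4.2 A system that encodes a Boolean formula

*Proof of Theorem 1.3.* We may assume $\eta<1$. Fix $k$ and an integer $b\ge(\log_2k)/\eta$. Put $q=2^b$ and $d=kq$. Constants below may depend on $k$, $b$ and $\alpha$.

Given a $k$-CNF formula in $v$ variables, group the variables into $n=\lceil v/b\rceil$ blocks. An assignment becomes a point of the grid $\{0,\dots,q-1\}^n$. Put
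$$f_i=\prod_{j=0}^{q-1}(z_i-jz_0)^k\qquad(1\le i\le n).$$

A clause involves at most $k$ blocks. By Lagrange interpolation, it has an integer polynomial of degree at most $d$ that is positive at the grid points violating the clause and zero at the other grid points. Let $f_{n+1}$ be the sum of these polynomials, homogenized to degree $d$. Both $N$ and the coefficients are bounded by $n^{O(1)}$.

If the formula is satisfiable, then $\mu=0$.

Suppose it is not. Let $\|z\|_\infty=1$ and $|f_i(z)|\le\theta^d$ for all $i\le n$, where $\theta\le1/2$. Each $z_i$ is then within $\theta$ of some $jz_0$ with $0\le j<q$. So $|z_0|\ge1/(2q)$, and $(z_1,\dots,z_n)/z_0$ is within $2q\theta$ of a grid point in each coordinate. At that grid point, $f_{n+1}(1,\cdot)\ge1$. For a suitable $\theta=n^{-O(1)}$, we get $|f_{n+1}(z)|\ge\frac12(2q)^{-d}$. Hence $\mu\ge n^{-O(1)}$.

Divide $f$ by a power of two to get $\|f\|\le1$. For some $L=O(\log n)$, the value of $F$ at any point satisfying (4) distinguishes the two cases. An algorithm as in the statement would then decide $k$-SAT in time
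$$(k2^b)^{(1-\eta)n}\,n^{O(1)}\le2^{(1-\eta^2)v}\,v^{O(1)} .$$
Since $k$ is arbitrary, this contradicts the hypothesis. □

## References

[1] H. Alexander and R. Osserman. Area bounds for various classes of surfaces. *Amer. J. Math.*, 97:753–769, 1975.

[2] C. Beltrán and L. M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.*, 11:95–129, 2011.

[3] S. Brendle and P.-K. Hung. Area bounds for minimal surfaces that pass through a prescribed point in a ball. *Geom. Funct. Anal.*, 27:235–239, 2017.

[4] P. Bürgisser and F. Cucker. On a problem posed by Steve Smale. *Ann. of Math.*, 174:1785–1836, 2011.

[5] G. Chèze, J.-C. Yakoubsohn, A. Galligo, and B. Mourrain. Computing nearest gcd with certification. In *Proc. Symbolic Numeric Computation*. ACM, 2009.

[6] G. Chèze, A. Galligo, B. Mourrain, and J.-C. Yakoubsohn. A subdivision method for computing nearest gcd with certification. *Theoret. Comput. Sci.*, 412:4493–4503, 2011.

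[7] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[8] D. Cox, J. Little, and D. O'Shea. *Using Algebraic Geometry*, Chapter 3. Springer, 2nd edition, 2005.

[9] J.-P. Dedieu and M. Shub. Newton's method for overdetermined systems of equations. *Math. Comp.*, 69:1099–1115, 2000.

[10] J. D. Hauenstein and F. Sottile. alphaCertified: certifying solutions to polynomial systems. *ACM Trans. Math. Software*, 38(4), 2012.

[11] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. System Sci.*, 62:367–375, 2001.

[12] N. K. Karmarkar and Y. N. Lakshman. On approximate GCDs of univariate polynomials. *J. Symbolic Comput.*, 26:653–666, 1998.

[13] K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Comput.*, 40:1767–1802, 2011.

[14] M.-H. Kim, M. Martens, and S. Sutherland. Geometry of polynomials and root-finding via path-lifting. *Nonlinearity*, 31, 2018.

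[15] G. Moroz. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. In *Proc. FOCS 2021*. arXiv:2106.02505.

[16] J. Nie, J. Demmel, and M. Gu. Global minimization of rational functions and the nearest GCDs. *J. Global Optim.*, 40:697–718, 2008.

[17] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 13:255–299, 1992.

[18] O. Ruatta, M. Sciabica, and A. Szanto. Over-constrained Weierstrass iteration and the nearest consistent system. arXiv:1401.5086, 2014.

[19] M. Safey El Din and É. Schost. Bit complexity for multi-homogeneous polynomial system solving: application to polynomial minimization. *J. Symbolic Comput.*, 87:176–206, 2018.

[20] A. J. Sommese and C. W. Wampler. *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*. World Scientific, 2005.

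[21] S. Telen, M. Van Barel, and J. Verschelde. A robust numerical path tracking algorithm for polynomial homotopy continuation. *SIAM J. Sci. Comput.*, 42(6), 2020.

[22] J. J. Zhu. Moving-centre monotonicity formulae for minimal submanifolds and related equations. *J. Funct. Anal.*, 274:1530–1552, 2018.
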